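\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Limits of Causal Responsibility for Multivariate Optimized Certainty Equivalent Risk Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate Optimized Certainty Equivalent (OCE) assigns capital to each of $d\ge2$ institutions. An institution can sometimes lower its own capital by taking additional losses. We determine the largest reduction per unit of loss for every Lipschitz loss function. For real-valued, positively homogeneous loss functions, which give coherent risk measures, we show that excluding such reductions forces the loss function to be the support function of a polytope with at most $3^d-1$ facets and at most $d^2$ edge directions. Both bounds are attained. If such a loss function is semialgebraic but not polyhedral, the reduction per unit of loss is unbounded. When institutions interact through sums over groups, pairs allow no reduction, whereas groups of three can allow one that is exponential in $d$.
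\end{abstract}

\noindent{\bf Keywords}: Multivariate risk measures, optimized certainty equivalent, risk allocations, causal responsibility, monotonicity, polytopes.

\section*{Introduction}
Among the axioms of \citet{artzner}, monotonicity is the least disputed: a position that is worse in every state requires at least as much capital. For a system of institutions, a risk measure must also say who provides this capital. Several constructions therefore allocate cash first and aggregate afterwards (see \citet{armenti} and \citet{biagini}). Extending the OCE studied by \citet{bt07}, \citet{kmt} associate with a vector $X$ of profits and losses, and a loss function $l$, the quantity
\[
R(X)=\inf_{w\in\R^d}\Big\{\sum_{i=1}^d w_i+E[l(-X-w)]\Big\}.
\]
The minimizer $RA(X)$ is the risk allocation. The total $R(X)$ is monotone, but the incentives of institution $i$ depend on its own share $RA_i(X)$.

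The principle that an institution should bear the cost of the risks it adds is called causal responsibility by \citet{bc}. A marginal version for shortfall allocations was obtained by \citet{armenti}. For the multivariate OCE, \citet[Theorem 1.9 and Corollary 1.10]{kmt} differentiate the allocation under smoothness assumptions. They deduce that a shock independent of $X$ is charged, to first order, at its mean to the institution that suffers it, and they observe that this need not hold for a dependent shock. One cannot simply require monotonicity in all positions at once: \citet{af} prove that convex, lower semicontinuous, monotone and cash additive allocation rules ignore dependence altogether. We study the minimal requirement that remains, which we call \emph{own-monotonicity}: an additional loss of institution $i$, with the other positions unchanged, should not decrease $RA_i$. Its failure is measured by a constant $\gamma_i(l)$, the largest decrease of $RA_i$ caused by an own loss, relative to the maximal size of that loss.

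We first give a formula for $\gamma_i(l)$, which is exact for Lipschitz loss functions and an upper bound for all real-valued ones (Theorem \ref{formula}). Our main result, Theorem \ref{main}, concerns real-valued, positively homogeneous loss functions. Such a function is the support function of a convex body $C$. Own-monotonicity forces $C$ to be a polytope with at most $3^d-1$ facets and at most $d^2$ edge directions. Both numbers are optimal, and for $d\ge3$ the second is reached only by the directions $e_i$, $e_i\pm e_j$, up to a change of units. Allowing a bounded failure does not help much. For example, adding $\alpha\|x^+\|_2$ to a sum of CVaR loss functions makes $\max_i\gamma_i$ infinite for every $\alpha>0$ (Corollary \ref{curved}). On the positive side, the exponential loss function of \citet{kmt} is own-monotone, and so are loss functions built from sums over pairs. Sums over triples can make the constant exponential in $d$ (Theorem \ref{groups}).

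To our knowledge, neither the formula nor the polyhedral restriction appears in earlier work. The impossibility theorem of \citet{gtw} concerns different axioms, for splitting the risk of an aggregate position. For homogeneous $l$, an allocation is a Fermat--Weber point of a gauge, and \citet{cp} separate polyhedral gauges from locally strictly convex norms by a different property, robustness to corrupted data. Our proofs use the sensitivity equation of \citet{kmt}, the relative gain array of \citet{bristol}, and Jacobi's formula for weighted least squares (see \citet{bt90}). The idea that a sign condition valid for all weights imposes a series-parallel structure goes back to \citet{duffin}, and it motivates Lemma \ref{config}. The number $d^2$ also bounds the size of simple dyadic matroids of rank $d$ (\citet{kung}), but we do not use that result.

The paper is organized as follows. Section \ref{S1} defines and computes the constants $\gamma_i$. Section \ref{S2} treats positively homogeneous loss functions, including a classification under permutation invariance. Section \ref{S3} contains examples, and the appendix proves a lemma on vector configurations.

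\section{Sensitivity of risk allocations to own losses}\label{S1}
Let $(\Omega,\mathcal F,P)$ be an atomless probability space and let $d\ge2$. We write $e_1,\dots,e_d$ for the unit vectors, $\one=\sum_ie_i$ and $a^-=\max(-a,0)$.

\begin{Definition}
A loss function is a convex nondecreasing function $l:\R^d\to\R$ such that $l(x)-\one\cdot x\to\infty$ as $\|x\|\to\infty$.
\end{Definition}

This covers all real-valued loss functions in Definition 1.1 of \citet{kmt}, as well as their exponential example. We work on
\[
\mathcal X=\{X\in L^1(\R^d):\ E|l(-X-w)|<\infty\text{ for all }w\in\R^d\},
\]
which contains their Orlicz heart. As $l$ is monotone, $\sup_{\|w\|\le r}|l(-X-w)|$ is integrable for $X\in\mathcal X$ and $r>0$. In particular, $\mathcal X$ is stable under bounded perturbations. By Jensen's inequality, $w\mapsto\one\cdot w+E[l(-X-w)]$ is coercive. Its minimizers are the risk allocations, and we write $RA(X)$ when there is only one.

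\begin{Definition}
We denote by $\gamma_i(l)$ the smallest $\gamma\in[0,\infty]$ such that
\begin{equation}\label{defgamma}
RA_i(X-Ye_i)\ge RA_i(X)-\gamma\delta
\end{equation}
for all $X\in\mathcal X$, $\delta>0$ and random variables $0\le Y\le\delta$ for which both allocations are unique. We set $\gamma(l)=\max_i\gamma_i(l)$, and call $l$ own-monotone if $\gamma(l)=0$.
\end{Definition}

Only unique allocations enter the definition, so no tie-breaking rule can avoid a lower bound on $\gamma_i(l)$. By cash invariance, own-monotonicity means that a bounded own loss $Y$ changes $RA_i$ by an amount between $\operatorname{ess\,inf}Y$ and $\operatorname{ess\,sup}Y$.

We use the following standard fact. If finite convex functions on $\R^d$ converge pointwise to a finite function with a unique minimizer, then their minimizers converge to it. Indeed, the convergence is locally uniform \citep[Theorem 10.8]{rock}.

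\begin{Definition}
For $f:\R^d\to\R$ convex and $0\le\varphi\in C_c^\infty(\R^d)$, let $H_\varphi(f)=\int f\,\nabla^2\varphi\,dx$. The curvature cone $\K(f)$ is the closure of the set of these matrices. We define
\begin{equation}\label{Gamma}
\Gamma_i(l)=\sup\big\{-[(A+B)^{-1}B]_{ii}:\ A,B\in\K(l),\ A+B\text{ positive definite}\big\}.
\end{equation}
\end{Definition}

The matrix $H_\varphi(f)$ is the Hessian at $0$ of the smooth convex function $y\mapsto\int f(x+y)\varphi(x)dx$. Hence $\K(f)$ is a closed convex cone of positive semidefinite matrices, and it contains the Hessians of all mollifications of $f$. It is unchanged if we translate the argument, change its sign, or add an affine function.

For a loss function, some $H_\varphi(l)$ is positive definite. To see this, choose $H_\varphi(l)$ of maximal rank. A vector $u\ne0$ in its kernel would lie in the kernel of every $H_\psi(l)$. Then $l$ would be affine on the lines parallel to $u$, contradicting coercivity. It follows that the positive definite matrices $H_\varphi(l)$ are dense in $\K(l)$. Taking $B=0$ shows that $\Gamma_i(l)\ge0$.

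We state the upper bound for a slightly more general objective, which is needed in Section \ref{S2}.

\begin{Proposition}\label{compare}
Let $l$ be a loss function and $f:\R^d\to\R$ a convex function with $\K(f)\subset\K(l)$. Let $X\in\mathcal X$, $\delta>0$ and $0\le Y\le\delta$. Suppose that, for $t=0$ and $t=1$,
\[
w\mapsto f(w)+E[l(-X+tYe_i-w)]
\]
has a unique minimizer $m(t)$. Then $m_i(1)\ge m_i(0)-\Gamma_i(l)\delta$.
\end{Proposition}
\begin{proof}
Fix a positive definite $Q\in\K(l)$, and let $f_\epsilon,l_\epsilon$ be mollifications with a smooth kernel supported in the ball of radius $\epsilon$. The function
\[
f_\epsilon(w)+\tfrac\epsilon2w^\top Qw+E[l_\epsilon(-X+tYe_i-w)]
\]
is smooth in $(t,w)$, because the derivatives of $l_\epsilon$ are dominated by local suprema of $|l|$. It is strongly convex in $w$, so its minimizer $m^\epsilon(t)$ is smooth in $t$. Put $H=\nabla^2l_\epsilon(-X+tYe_i-m^\epsilon(t))$ and
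\[
B=E[(Y/\delta)H],\qquad A=E[(1-Y/\delta)H]+\nabla^2f_\epsilon(m^\epsilon(t))+\epsilon Q.
\]
Both matrices belong to $\K(l)$, and $A+B$ is positive definite. Differentiating the first order condition gives $(A+B)\dot m^\epsilon(t)=\delta Be_i$. Thus $\dot m_i^\epsilon(t)\ge-\Gamma_i(l)\delta$. We integrate over $[0,1]$ and let $\epsilon\to0$.
\end{proof}

For Lipschitz loss functions, this bound cannot be improved.

\begin{Theorem}\label{formula}
Every loss function satisfies $\gamma_i(l)\le\Gamma_i(l)$. If $l$ is Lipschitz, then
\[
\gamma_i(l)=\Gamma_i(l).
\]
In that case, for each $0\le\gamma<\gamma_i(l)$ there is $\delta>0$ such that \eqref{defgamma} fails for bounded positions $X$ and losses $Y=\delta1_{\mathcal E}$ with $P(\mathcal E)$ arbitrarily small.
\end{Theorem}
\begin{proof}
The inequality is Proposition \ref{compare} with $f(w)=\one\cdot w$. Suppose now that $l$ is Lipschitz and $0\le\gamma<\Gamma_i(l)$. By continuity, we can choose $A=H_\varphi(l)$ and $B=H_\psi(l)$ with $A+B$ positive definite and $[(A+B)^{-1}B]_{ii}<-\gamma$.

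\emph{Step 1: a local problem.} Put $b=\int(\varphi+\psi)\nabla l\,dx$ and
\[
G_t(w)=b\cdot w+\int l(x-w)\varphi(x)dx+\int l(x+te_i-w)\psi(x)dx.
\]
We have $\nabla G_0(0)=0$ and $\nabla^2G_0(0)=A+B$. By the implicit function theorem and convexity, $G_t$ has a unique minimizer $w(t)$ for small $t$, with a positive definite Hessian there. Moreover $w(0)=0$ and $w'(0)=(A+B)^{-1}Be_i$. Fix a small $\delta>0$ such that $w_i(\delta)<-\gamma\delta$.

\emph{Step 2: distant scenarios produce linear terms.} Let $C$ be the closure of the domain of $l^*$. It is compact and convex, it contains all subgradients of $l$, and its support function is $l^\infty(x)=\lim_{r\to\infty}l(rx)/r$ \citep[Theorem 13.3]{rock}. Coercivity gives $l^\infty(x)>\one\cdot x$ for $x\neq0$, so $\one\in\operatorname{int}C$. Suppose that $z$ is the only point of $C$ maximizing the scalar product with $x$. We claim that
\begin{equation}\label{far}
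l(rx-w)-l(rx)\longrightarrow-z\cdot w\qquad(r\to\infty).
\end{equation}
For fixed $y$ and $\zeta_r\in\partial l(rx+y)$, we have $\zeta_r\cdot(rx+y)\ge l(rx+y)-l(0)$. Dividing by $r$ gives $\liminf\zeta_r\cdot x\ge l^\infty(x)=z\cdot x$, and hence $\zeta_r\to z$. The subgradient inequalities at $rx$ and $rx-w$ then yield \eqref{far}.

\emph{Step 3: the position.} Take $\eta>0$ so small that $p=\eta\int(\varphi+\psi)dx<1$ and $(\one-\eta b)/(1-p)\in\operatorname{int}C$. By Straszewicz's theorem \citep[Theorem 18.6]{rock}, the convex hull of the exposed points of $C$ is dense in $C$, so it contains $\operatorname{int}C$. We can therefore write $(\one-\eta b)/(1-p)$ as a finite convex combination $\sum_kq_kz_k$, where $z_k$ is exposed by a vector $x_k$. Define the law of $(X,Y)$ as follows:
\begin{itemize}
\item with sub-probability density $\eta\varphi(x)$, we have $-X=x$ and $Y=0$;
\item with sub-probability density $\eta\psi(x)$, we have $-X=x$ and $Y=\delta$;
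\item with probability $(1-p)q_k$, we have $-X=rx_k$ and $Y=0$.
\end{itemize}
For $s\in\{0,1\}$, the objective associated with $X-sYe_i$ is, up to a constant,
\[
\eta G_{s\delta}(w)+(1-p)\sum_kq_k\big[l(rx_k-w)-l(rx_k)+z_k\cdot w\big].
\]
By \eqref{far}, its minimizers converge to $w(s\delta)$ as $r\to\infty$. For large $r$ the minimizer is unique, since $G_{s\delta}$ is strictly convex near $w(s\delta)$ and the second term is convex. Consequently
\[
RA_i(X-Ye_i)-RA_i(X)\longrightarrow w_i(\delta)<-\gamma\delta.
\]
Finally, $P(Y>0)\le p$, and $\eta$ can be decreased without changing $\delta$.
\end{proof}

\begin{Remark}\
\begin{enumerate}
\item If $l$ is Lipschitz and $\gamma_i(l)>0$, then in suitable systems a fixed reduction of capital can be obtained at an arbitrarily small expected cost.
\item When allocations are not unique, the upper bound holds for the largest, and also for the smallest, allocation to $i$. Let $\Phi(w)=E[l(-X-w)]$, and define $\Psi$ likewise for $X-Ye_i$. Proposition \ref{compare} with linear $f$ gives $\partial_i\Psi^*\ge\partial_i\Phi^*-\Gamma_i(l)\delta$ almost everywhere near $-\one$. The same inequality then holds for the one-sided derivatives at $-\one$, which are these extreme allocations.
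\end{enumerate}
\end{Remark}

For many loss functions, \eqref{Gamma} is a finite maximum. A \emph{configuration} is a finite set $V$ of pairwise nonparallel nonzero vectors spanning $\R^d$. For a basis $\B\subset V$ and $v\in\B$, let $v^*$ be the corresponding vector of the dual basis. The \emph{relative gains} are the numbers $g_i(\B,v)=v_iv_i^*$. They are unchanged by rescaling the vectors or the coordinates, and
\begin{equation}\label{sums}
\sum_{i=1}^dg_i(\B,v)=1,\qquad\sum_{v\in\B}g_i(\B,v)=1.
\end{equation}
We set
\[
\Gamma_i(V)=\max_{\B\subset V}\ \sum_{v\in\B}g_i(\B,v)^-.
\]

\begin{Corollary}\label{finite}
Let $l$ be a loss function and $V$ a configuration.
\begin{enumerate}
\item If $l$ is the support function of a polytope whose edge directions are $V$, then $\gamma_i(l)=\Gamma_i(V)$.
\item If $l(x)=\sum_{v\in V}h_v(v\cdot x)$ with $h_v:\R\to\R$ convex, then $\gamma_i(l)\le\Gamma_i(V)$. Equality holds if every $h_v$ is Lipschitz and not affine.
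\end{enumerate}
\end{Corollary}
\begin{proof}
Let $\K_V$ be the closed convex cone generated by the matrices $vv^\top$, $v\in V$. In the first case, $\nabla l$ is piecewise constant and jumps by $z-z'$ across the normal cone of each edge $[z,z']$. The distributional Hessian is thus the sum, over the edges, of $(z-z')(z-z')^\top/\|z-z'\|$ times surface measure on that cone. Testing near a relative interior point of one cone shows that $\K(l)=\K_V$.

In the second case, $\K(l)\subset\K_V$. If the $h_v$ are Lipschitz and not affine, the measures $h_v''$ are finite and nonzero. Given $v$, choose $y\in v^\perp$ orthogonal to no other element of $V$, and translate a test function by $ry$. The term of $v$ is unchanged, while all other terms tend to zero as $r\to\infty$. So again $\K(l)=\K_V$.

It remains to compute the supremum \eqref{Gamma} over $\K_V$. Write $A+B=\sum_vc_vvv^\top$ and $B=\sum_vc_v\tau_vvv^\top$, with $c_v\ge0$ and $\tau_v\in[0,1]$. Then $w=(A+B)^{-1}Be_i$ is the least squares solution of the equations $v\cdot w=\tau_vv_i$ with weights $c_v$. Cramer's rule and the Cauchy--Binet formula give Jacobi's identity
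\[
w=\sum_{\B}\pi_\B\sum_{v\in\B}\tau_vv_iv^*,\qquad
\pi_\B=\frac{\det(\B)^2\prod_{v\in\B}c_v}{\det(A+B)},\qquad\sum_\B\pi_\B=1.
\]
Hence $-w_i\le\Gamma_i(V)$. Equality is obtained by taking $c_v>0$ only on a maximizing basis, and $\tau_v=1_{\{g_i(\B,v)<0\}}$. Theorem \ref{formula} completes the proof.
\end{proof}

\section{Coherent multivariate OCE}\label{S2}
Throughout this section, $l$ is a positively homogeneous loss function, so that $R$ is coherent \citep[Theorem 1.3]{kmt}. Then $l$ is the support function of a compact convex set $C$ with $\one\in\operatorname{int}C$. In particular $l$ is Lipschitz, and $\gamma_i(l)=\Gamma_i(l)$. We put
\[
N(x)=l(x)-\one\cdot x,\qquad D=\{x:N(x)\le1\}.
\]
The convex body $D$ is the polar of $C-\one$. It has finitely many extreme points exactly when $C$ is a polytope, and these points then correspond to the facets of $C$. Every extreme point $u$ of $D$ satisfies
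\begin{equation}\label{extreme}
u=y+y'\ \text{ and }\ N(y)+N(y')\le1\quad\Longrightarrow\quad y,y'\in[0,u].
\end{equation}
Indeed, if $y,y'\ne0$, then $u$ is a proper convex combination of $y/N(y)$ and $y'/N(y')$.

The next theorem shows that nearby extreme points force a large constant $\gamma(l)$.

\begin{Theorem}\label{separation}
Let $u\neq u'$ be extreme points of $D$ with the same sign vector in $\{-1,0,1\}^d$. For $u_j\ne0$ put $r_j=u_j'/u_j$, and let $\Delta=\max_jr_j/\min_jr_j$. Then $\Delta>1$ and
\begin{equation}\label{sep}
\gamma(l)\ge\frac1{(d-1)(\Delta-1)}.
\end{equation}
\end{Theorem}
\begin{proof}
We have $\Delta>1$ because $N(u)=N(u')=1$. We may assume that $\gamma=\gamma(l)$ is finite.

\emph{Step 1.} We prove that
\begin{equation}\label{key}
u_i\,(Hu)_i\ge-\gamma\,u^\top Hu\qquad\text{for all }H\in\K(l)\text{ and all }i.
\end{equation}
By density and scaling, it suffices to treat a positive definite $H=H_\psi(l)$ with $\int\psi\,dx=1$. Let $-X$ have density $\psi$, put $b=\int\psi\nabla l\,dx$, and define
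\[
h(y)=E[l(-X+y)-l(-X)]-b\cdot y,\qquad\Pi(w)=l(u+w)+l(u-w)-2l(u).
\]
The smooth convex function $h$ satisfies $h(0)=0$, $\nabla h(0)=0$ and $\nabla^2h(0)=H$. The convex function $\Pi$ is nonnegative, and by \eqref{extreme} it vanishes exactly on the segment $[-u,u]$. Also $\K(\Pi)\subset\K(l)$.

For $n\ge1$ and small $t\ge0$, consider
\[
w\mapsto n\Pi(w)+h(te_i-w).
\]
Comparison with $w=0$ confines its minimizers to the set $\{w:h(te_i-w)\le h(te_i)\}$. For small $t$ this set is compact and $h(te_i-\cdot)$ is strictly convex on it. So there is a unique minimizer $w^n(t)$, and $w^n(0)=0$. Proposition \ref{compare}, with $f(w)=n\Pi(w)+b\cdot w$ and the constant loss $Y=t$, gives $w_i^n(t)\ge-\gamma t$.

Since $\Pi(w^n(t))\le h(te_i)/n$, every limit point of $w^n(t)$ as $n\to\infty$ lies in $[-u,u]$, and it minimizes $h(te_i-\cdot)$ on this segment. By the implicit function theorem, for small $t$ that minimizer is $s(t)u$, where
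\[
s(0)=0,\qquad s'(0)=\frac{(Hu)_i}{u^\top Hu}.
\]
Thus $s(t)u_i\ge-\gamma t$. Dividing by $t$ and letting $t\to0$ proves \eqref{key}.

\emph{Step 2.} Suppose that \eqref{sep} fails. With $r=\min_jr_j$, the number $c=r\big(1-(d-1)(\Delta-1)\gamma\big)$ is then positive. At most $d-1$ of the differences $r_j-r$ are nonzero, and each lies in $[0,r(\Delta-1)]$. So \eqref{key} gives, for all $H\in\K(l)$,
\[
u'^\top Hu=r\,u^\top Hu+\sum_{j:u_j\ne0}(r_j-r)\,u_j(Hu)_j\ge c\,u^\top Hu.
\]
In other words, $y=u'-cu$ satisfies $y^\top Hu\ge0$ on $\K(l)$. For a mollification $l_\epsilon$, it follows that
\[
l_\epsilon(cu+y)-l_\epsilon(cu)-l_\epsilon(y)+l_\epsilon(0)
=c\int_0^1\!\!\int_0^1y^\top\nabla^2l_\epsilon(scu+s'y)\,u\,ds\,ds'\ge0.
\]
In the limit, $N(cu)+N(y)\le N(u')=1$. By \eqref{extreme} applied to $u'$, we get $cu\in[0,u']$. Hence $u=u'$, a contradiction.
\end{proof}

\begin{Corollary}\label{curved}
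If $\gamma(l)<\infty$, then $D$ has at most countably many extreme points. In particular:
\begin{enumerate}
\item if $l$ is differentiable on $\R^d\setminus\{0\}$, then $\gamma(l)=\infty$;
\item if $l$ is semialgebraic, then $\gamma(l)<\infty$ if and only if $C$ is a polytope.
\end{enumerate}
\end{Corollary}
\begin{proof}
By \eqref{sep}, the extreme points with a given sign vector are uniformly separated in the coordinates $\log|u_j|$, so they form a countable set.

For each boundary point $z$ of $C$, the function $x\mapsto(z-\one)\cdot x$ attains its maximum $1$ over $D$ at an extreme point $u$, and then $z\in\partial l(u)$. In the first case, $\gamma(l)<\infty$ would therefore make the boundary of $C$ countable, which is impossible for $d\ge2$. In the second case, the set of extreme points is semialgebraic, so it is finite if it is countable. The converse follows from Corollary \ref{finite}.
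\end{proof}

\begin{Remark}\
\begin{enumerate}
\item For $\beta_i\in(0,1)$, the loss function $\sum_ix_i^+/(1-\beta_i)+\alpha\|x^+\|_2$ has $\gamma(l)=\infty$ for every $\alpha>0$. At $\alpha=0$ it is own-monotone, by Corollary \ref{finite}.
\item Inequality \eqref{sep} is sharp for $d=2$. For $\Delta>1$ and small $\epsilon>0$, the loss function $\one\cdot x+\epsilon|x_1+x_2|+\epsilon|x_1+\Delta x_2|$ has facet normals proportional to $(1,-1)$ and $(\Delta,-1)$. Corollary \ref{finite} gives $\gamma(l)=1/(\Delta-1)$.
\end{enumerate}
\end{Remark}

We now come to the main result. Let
\[
V_0=\{e_i:1\le i\le d\}\cup\{e_i\pm e_j:i<j\}.
\]
This configuration has $d^2$ elements. The polytopes with edge directions in $V_0$ are known as bisubmodular polytopes (see \citet{acep}).

\begin{Theorem}\label{main}
A positively homogeneous loss function is own-monotone if and only if $C$ is a polytope whose configuration $V$ of edge directions has only nonnegative relative gains. In that case:
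\begin{enumerate}
\item $C$ has at most $3^d-1$ facets;
\item $C$ has at most $d^2$ edge directions;
\item if $d\ge3$ and $|V|=d^2$, then $V=V_0$ after rescaling the vectors and multiplying the coordinates by positive numbers.
\end{enumerate}
Both bounds are attained, for every $d\ge2$, by the own-monotone loss function
\begin{equation}\label{extremal}
l(x)=\sum_{i=1}^d\Big(x_i+\frac{|x_i|}2\Big)+\frac1{4d}\sum_{i<j}\big(|x_i+x_j|+|x_i-x_j|\big).
\end{equation}
\end{Theorem}
\begin{proof}\
\begin{itemize}
\item \emph{Characterization and facets.} If $\gamma(l)=0$, Theorem \ref{separation} allows at most one extreme point of $D$ for each nonzero sign vector. So $C$ is a polytope with at most $3^d-1$ facets. The characterization now follows from Corollary \ref{finite}.

\item \emph{Directions that involve one institution.} Let $V_i$ be the set of $v\in V$ such that $g_i(\B,v)>0$ for some basis $\B\ni v$. We show that every nonempty $S\subset V_i$ satisfies
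\begin{equation}\label{degree}
|S|\le2\dim(\operatorname{span}S)-1.
\end{equation}
The elements of $S$ have nonzero $i$th coordinate, which we normalize to $1$. Put $F=\operatorname{span}S$. Choose $v\in S$ and a basis $\B\ni v$ with $v_i^*\ne0$. Then choose $T\subset\B\setminus\{v\}$ such that $\R^d=F\oplus\operatorname{span}T$, and let $a$ be the component of $e_i$ in $F$. Since $v^*$ is orthogonal to $T$, we have $v^*\cdot a=v_i^*\ne0$, so $a\ne0$.

If $S'\subset S$ is a basis of $F$, the coordinate of $a$ along $v'\in S'$ is $g_i(S'\cup T,v')\ge0$. By Lemma \ref{config}, some hyperplane of $F$ contains all but at most two elements of $S$. Inequality \eqref{degree} follows by induction on $\dim F$, the case $\dim F=1$ being clear. In particular, $|V_i|\le2d-1$.

\item \emph{Edge directions.} By the first identity in \eqref{sums}, every $v\in V$ belongs to some $V_i$. If it belongs to no other $V_j$, then $g_i(\B,v)=1$ in every basis containing $v$. Two such vectors for the same $i$ could be placed in a common basis, contradicting the second identity in \eqref{sums}. So at most $d$ vectors belong to exactly one of the sets $V_i$, and
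\begin{equation}\label{count}
2|V|-d\le\sum_i|V_i|\le d(2d-1).
\end{equation}
This proves $|V|\le d^2$.

\item \emph{Equality.} Suppose that $|V|=d^2$. Equality in \eqref{count} has three consequences: for each $i$ there is a vector $f^i$ that belongs only to $V_i$; all other vectors belong to exactly two of the sets; and $|V_i|=2d-1$. By \eqref{degree}, $V_i$ spans $\R^d$. Take a basis $\B\subset V_i$ containing $f^i$. Its other elements satisfy $g_i(\B,v)=0$ and $v_i\neq0$, hence $v_i^*=0$. Therefore $e_i=\sum_{v\in\B}v_i^*v$ is parallel to $f^i$.

We may thus assume that $V$ contains all the unit vectors. Using the basis $\{v\}\cup\{e_j:j\ne i\}$, we see that $v\in V_i$ exactly when $v_i\ne0$. So each remaining vector has two nonzero coordinates.

Two vectors $e_i+ae_j$ and $e_i+a'e_j$, completed by unit vectors, have gains $a'/(a'-a)$ and $-a/(a'-a)$ at $i$. This forces $aa'<0$. Counting shows that each pair $\{i,j\}$ carries exactly two directions, $e_i+a_{ij}e_j$ and $e_i-b_{ij}e_j$, with $a_{ij},b_{ij}>0$, $a_{ji}=1/a_{ij}$ and $b_{ji}=1/b_{ij}$.

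Now take three vectors $e_i+ae_j$, $e_j+a'e_k$, $e_k+a''e_i$ of $V$, with $i,j,k$ distinct, and put $p=aa'a''$. If $p\ne-1$, they extend to a basis by unit vectors, and the first vector has gains $1/(1+p)$ and $p/(1+p)$. Hence $p<0$ implies $p=-1$, which gives
\[
b_{ij}b_{jk}b_{ki}=1,\qquad b_{ij}a_{jk}a_{ki}=1.
\]
The ratios $t_{ij}=a_{ij}/b_{ij}$ therefore satisfy $t_{jk}t_{ki}=t_{ki}t_{ij}=t_{ij}t_{jk}=1$, so they all equal $1$. With $s_1=1$ and $s_j=b_{1j}$, we obtain $a_{ij}=b_{ij}=s_j/s_i$. The directions are thus $e_i$ and $s_ie_i\pm s_je_j$.

\item \emph{Attainment.} We first check that $V_0$ has nonnegative gains. For a basis $\B\subset V_0$ and $v\in\B$, the line through $v^*$ is defined by $d-1$ equations of the form $u_j=0$ or $u_j=\pm u_k$. The sign vector of $v^*$ solves the same equations, so all nonzero coordinates of $v^*$ have the same modulus. Thus $v$ has at most two nonzero gains, of equal modulus and with sum $1$. They are positive.

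The function \eqref{extremal} is a loss function, since its slopes are at least $\frac12-\frac{2(d-1)}{4d}>0$ and $N(x)\ge\frac12\|x\|_1$. The set $C$ is a Minkowski sum of segments, with edge directions $V_0$. For each nonzero $u\in\{-1,0,1\}^d$, the elements of $V_0$ orthogonal to $u$ span $u^\perp$. So $u$ is a facet normal, and there are $3^d-1$ facets.\qedhere
\end{itemize}
\end{proof}

\citet{kmt} build their loss functions by adding an interaction term to univariate ones. If permutation invariance is imposed as well, as in \citet{armenti}, only two families survive in large dimension. Let
\[
V_0'=\{e_i:1\le i\le d\}\cup\{e_i-e_j:i<j\}\cup\{\one\}.
\]

\begin{Theorem}\label{symmetric}
Let $d\ge7$, and let $l(x)=\sum_il_0(x_i)+\Lambda(x)$ be a permutation invariant loss function, where $l_0$ and $\Lambda$ are convex and positively homogeneous and $l_0$ is not linear. Then $l$ is own-monotone if and only if $C$ is a polytope whose edge directions all lie in $V_0$, or all lie in $V_0'$.
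\end{Theorem}
\begin{proof}
For sufficiency, it remains to check the gains of $V_0'$. Let $v$ belong to a basis $\B\subset V_0'$. A unit vector has only one nonzero gain. If $\one\notin\B\setminus\{v\}$, then $v^*$ is a multiple of an indicator vector, and the gains of $v$ are nonnegative. In the remaining case, $v=e_i-e_j$, and $v^*$ is a combination of two disjoint indicator vectors whose coordinates sum to zero. Since $v_i^*-v_j^*=1$, we get $v_i^*\ge0\ge v_j^*$, as required.

Conversely, let $l$ be own-monotone. The polytope $C$ has a box as a Minkowski summand, so $V$ contains the unit vectors. As in the previous proof, $V_i=\{v:v_i\ne0\}$, and this set has at most $2d-1$ elements. Completing by unit vectors also shows that the gains remain nonnegative when $V$ is restricted to a subset of the coordinates. For two coordinates, this says:
\begin{equation}\label{slopes}
\text{two nonzero slopes $v_j/v_i$ and $v_j'/v_i'$ of the same sign are equal.}
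\end{equation}
Apply \eqref{slopes} to $v\in V$ and its images under transpositions. It shows that $v$ has $p$ equal positive entries and $q$ equal negative entries, where we may assume $p\ge q$. It also shows that these entries have the same modulus if $q\ge1$.

Put $s=p+q$. The permutations of $v$ give at least $\binom{d-1}{s-1}\binom sq$ directions in $V_1$ if $p>q$, and at least half that number if $p=q$. This is at least $\binom{d-1}2>2d-1$, except when $s\le2$, or $(s,q)=(d-1,0)$, or $s=d$ and $q\le1$. So, up to scaling, $v$ belongs to $V_0\cup\{\one\}$, or $v=\one-ce_j$ with $c\in\{1,2\}$.

In the last case, restrict the vectors $\one-ce_j$, $2\le j\le5$, to the first four coordinates. They form a basis in which $(1,1,1,1)$ has gain $1-3/c<0$ at the first coordinate. This case is therefore excluded. Finally, $V$ cannot contain both $\one$ and the vectors $e_i+e_j$, because $(1,1,1)$ has gain $-1$ at the first coordinate in the basis $\{(1,1,1),(1,1,0),(1,0,1)\}$.
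\end{proof}

\section{Examples}\label{S3}
\subsection{A first example}
The last basis gives a failure that can be checked by hand. Let $d=3$ and
\[
l(x)=\tfrac54x_1^++3x_2^++3x_3^++(x_1+x_2)^++(x_1+x_3)^++(x_1+x_2+x_3)^+.
\]
Let $-X$ take each of the values
\[
(3,-3,-6),\qquad(3,-6,-3),\qquad(-6,3,3),\qquad(-3,-3,-3)
\]
with probability $1/4$. At $m=0$, the set $E[\partial l(-X-m)]$ consists of the vectors
\[
\tfrac14\big[(\tfrac52,3,3)+\theta_1(1,1,0)+\theta_2(1,0,1)+\theta_3(1,1,1)\big],\qquad\theta\in[0,1]^3.
\]
The choice $\theta=(\frac12,\frac12,\frac12)$ shows that $\one$ is an interior point of this set. So the allocation is unique and $RA(X)=0$.

Now let the first institution lose one more unit in the third scenario, which becomes $(-5,3,3)$. At $m=(-1,1,1)$, each of the six linear forms in $l$ has the same sign as before in every scenario. The new allocation is therefore $(-1,1,1)$. The first institution has destroyed one unit with probability $1/4$, and one unit of its capital has been released. The reason is the identity
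\[
m_1=(m_1+m_2)+(m_1+m_3)-(m_1+m_2+m_3),
\]
in which the shock raises only the last bracket.

\subsection{Second example: interactions within groups}
Let $\mathcal S$ be a family of subsets of $\{1,\dots,d\}$, each with at least two elements, and let $\lambda_1,\dots,\lambda_d>0$. We consider
\begin{equation}\label{group}
l(x)=\sum_{i=1}^dl_i(x_i)+\sum_{S\in\mathcal S}h_S\Big(\sum_{j\in S}\lambda_jx_j\Big),
\end{equation}
where the $l_i$ are univariate loss functions and the $h_S:\R\to[0,\infty)$ are convex and nondecreasing. Homogeneity is not assumed.

\begin{Theorem}\label{groups}\
\begin{enumerate}
\item The loss function \eqref{group} is own-monotone if all groups are pairs. It is also own-monotone if any two groups are nested or disjoint.
\item If all groups have at most three members, then $\gamma(l)\le d\,3^{(d-1)/2}$.
\item For $d\ge5$, there is a family of groups with at most three members, in which each institution belongs to at most three groups, such that
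\[
\gamma(l)\ge2^{\lfloor(d-2)/3\rfloor}
\]
whenever the $l_i$ and $h_S$ are Lipschitz and the $h_S$ are not constant.
\end{enumerate}
\end{Theorem}
\begin{proof}
Gains do not depend on units. By Corollary \ref{finite}, we may work with the configuration formed by the unit vectors and the indicator vectors $\one_S$, $S\in\mathcal S$.

1. For pairs, this configuration is contained in $V_0$. For nested or disjoint groups, regard a basis as a family of $d$ sets, singletons included. By linear independence, each member $S$ has an element that lies in no smaller member. No element has this property for two members, so each $S$ has exactly one, denoted $p(S)$. Let $S'$ be the smallest member strictly containing $S$. The vector dual to $\one_S$ is $e_{p(S)}-e_{p(S')}$, or $e_{p(S)}$ if there is no such $S'$. Since $p(S')\notin S$, all gains are $0$ or $1$.

2. A basis has a nonzero integer determinant, and its cofactors are at most $3^{(d-1)/2}$ in modulus by Hadamard's inequality. The same bound then holds for each gain.

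3. Put $n=\lfloor(d-2)/3\rfloor$, and label $3n+2$ institutions as $a_0,\dots,a_n$, $b_0,\dots,b_n$ and $c_0,\dots,c_{n-1}$. Take the groups
\[
\{a_k,b_k\}\ \ (0\le k\le n),\qquad\{a_k,c_k\}\text{ and }\{b_k,c_k,a_{k+1}\}\ \ (0\le k<n),
\]
together with $S_*=\{a_0,a_n,b_n\}$. Complete their indicator vectors by the unit vectors of the unlabelled institutions. A vector $u$ orthogonal to all of these except $\one_{S_*}$ vanishes at the unlabelled institutions and satisfies
\[
u_{a_k}=2^ku_{a_0},\qquad u_{b_k}=-2^ku_{a_0},\qquad u_{c_k}=-2^ku_{a_0}.
\]
In particular $u\cdot\one_{S_*}=u_{a_0}$. The $d$ vectors therefore form a basis, in which $\one_{S_*}$ has gain $-2^n$ at $b_n$. The equality case of Corollary \ref{finite} gives the claim.
\end{proof}

\begin{Remark}\
\begin{enumerate}
\item The exponential loss function $\sum_i(e^{\lambda_ix_i}-1)/\lambda_i+\alpha e^{\sum_i\lambda_ix_i}$ of \citet{kmt} has a single group, so it is own-monotone in every dimension. For $\alpha>0$, their Gaussian example shows that its allocations depend on the correlation. Own-monotonicity is thus compatible with sensitivity to dependence.
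\item The lower bound for triples holds however small the functions $h_S$ are, and they may be smooth and strictly convex. We have not determined the optimal base of the exponential.
\end{enumerate}
\end{Remark}

\section{Appendix: A lemma on vector configurations}
\begin{Lemma}\label{config}
Let $S$ be a finite set of pairwise nonparallel nonzero vectors spanning a real vector space $F$. Suppose that some $a\in F\setminus\{0\}$ has nonnegative coordinates in every basis of $F$ contained in $S$. Then some linear hyperplane of $F$ contains all but at most two elements of $S$.
\end{Lemma}
\begin{proof}
Choose a basis $b_1,\dots,b_r$ from $S$ in which $a$ has as many nonzero coordinates as possible. Multiplying elements of $S$ by positive numbers preserves the hypothesis, so we may assume that $a=\sum_{j\in J}b_j$ with $J\ne\emptyset$. For $q=\sum_k\beta_kb_k$ in $S$ outside the basis, let $J_q=\{j\in J:\beta_j\ne0\}$. If $j\in J_q$, replacing $b_j$ by $q$ gives a basis, in which
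\begin{equation}\label{pivot}
a=\frac1{\beta_j}\,q+\sum_{k\in J\setminus\{j\}}\Big(1-\frac{\beta_k}{\beta_j}\Big)b_k-\sum_{k\notin J}\frac{\beta_k}{\beta_j}\,b_k.
\end{equation}
Thus $\beta_j>0$, and $\beta_k\le\beta_j$ for all $k\in J$. As this holds for every $j\in J_q$, the numbers $\beta_j$, $j\in J_q$, are equal. We rescale $q$ so that they equal $1$.

No $J_q$ is a singleton. Indeed, if $J_q=\{j\}$, then $\beta_k\ne0$ for some $k\notin J$, because $q$ is not parallel to $b_j$. The expansion \eqref{pivot} would then have more than $|J|$ nonzero coordinates.

Any two sets $J_q$ and $J_{q'}$ are nested or disjoint. Otherwise, choose $j\in J_q\cap J_{q'}$, $k\in J_q\setminus J_{q'}$ and $k'\in J_{q'}\setminus J_q$. Replacing $b_k,b_{k'}$ by $q,q'$ gives a basis. The vector $a-q-q'$ has coordinates $0$, $0$ and $-1$ along $b_k$, $b_{k'}$ and $b_j$. So $a$ has coordinate $-1$ along $b_j$ in the new basis, a contradiction.

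Write $x_1,\dots,x_r$ for coordinates in the basis $b_1,\dots,b_r$. If no $J_q$ is nonempty, then for $j\in J$ the hyperplane $\{x_j=0\}$ contains all of $S$ except $b_j$. Otherwise, choose distinct $j,k$ in a nonempty $J_q$ that is minimal for inclusion. Every $J_{q'}$ contains both $j$ and $k$, or neither. Hence the hyperplane $\{x_j=x_k\}$ contains all of $S$ except $b_j$ and $b_k$.
\end{proof}

\end{document}
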